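# Low-Rank Gradients Accelerate Zeroth-Order Fine-Tuning Without Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning of Large Language Models (LLMs) needs only forward passes, but its worst-case cost is proportional to the parameter count, which is $mn$ for an $m\times n$ layer. Gradients observed in training are close to low rank, so methods such as SubZero confine their perturbations to low-rank subspaces. We determine how much low-rank gradients can save.

Our main theorem is an inequality valid for every smooth nonconvex loss that is bounded below. It concerns full-space Gaussian perturbations, updated by the sign of the loss difference. Whenever the gradients *at the method's own iterates* have effective rank $k$, the factor $mn$ drops to $k(m+n)+\sqrt{mn\log(mn)}$. No Hessian structure is assumed, and no ZO algorithm can improve on $k(m+n)$.

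If the effective rank is low everywhere, we prove that MeZO, and SubZero with fresh subspaces, attain this rate up to logarithms. Reusing subspaces can destroy the gain. On a convex loss where MeZO needs $\tilde O(n)$ steps, SubZero with lazily updated rank-$r$ subspaces needs $\tilde\Omega(n^2/r^2)$ steps for every constant learning rate.

## 1 Introduction

ZO optimizers estimate gradients from loss values. MeZO [2] showed that they can fine-tune LLMs with the memory of inference. For a general smooth loss on $d$ parameters, they need about $d$ times as many steps as gradient descent [4, 11].

A large body of work tries to avoid this factor by using an empirical fact: the gradient matrices seen during fine-tuning have quickly decaying singular values. SubZero [1] and LOZO [3] draw low-rank perturbations from random subspaces that are kept for many steps. Later methods build subspaces from activations [7] or reconstruct the gradient by matrix sensing [6]. All of them start from the premise that isotropic perturbations waste queries when the gradient has low rank.

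The convergence theorem of [1] makes no use of low-rank gradients and retains the factor $d$. There is an apparent reason for this. A random subspace of dimension $q$ captures, on average, a $q/d$ fraction of the energy of any gradient, whatever its rank. It is therefore unclear whether a method that never learns a subspace can profit from low rank at all. In addition, measured spectra describe only the points that a run visits, whereas structural assumptions in ZO theory concern whole regions of parameter space.

**Contributions.** We show that low-rank gradients give the largest possible saving without any subspace being chosen.

First, we prove an inequality for a sign version of MeZO that needs no structural assumption (Theorem 1). It bounds the Frobenius norms of the gradients along the run by their nuclear norms. If those gradients have effective rank $k$, then $d$ is replaced by the parameter count of a rank-$k$ adapter, plus a term of order $\sqrt{d\log d}$. The adapter count is optimal among all ZO algorithms (Theorem 2). To our knowledge, this is the first improvement of the factor $d$ for isotropic perturbations that assumes structure only at the iterates.

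Second, we show that a smooth loss whose gradients have low effective rank everywhere is insensitive to displacements of small spectral norm. This gives the same rate, up to logarithms, for unmodified MeZO and for SubZero with fresh subspaces (Theorem 3).

Finally, we prove that SubZero's lazy subspace update can lose the saving (Theorem 4). In the worst case under the hypothesis that motivates it, SubZero with small rank is polynomially slower than MeZO.

## 2 Related Work

**Zeroth-Order Fine-Tuning.** The standard explanation for the speed of MeZO is a Hessian of small trace [2, 8]. Its most general forms, due to Akiyama [9] and Peng, Tang and Jia [10], bound the Hessian spectrum at every point of the space or of a sublevel set. They cover gradients of exactly low rank everywhere, since the Hessian then has low rank too. They do not cover approximately low rank. For large $\omega$, adding $L\omega^{-2}\sum_j\cos(\omega x_j)$ to a loss changes its gradient arbitrarily little, yet adds a Hessian of trace norm up to $dL$. Our optimality statement is a reduction to the lower bound of Xia and Yuan [11].

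**Random Subspace Optimization.** Park et al. [5] analyze subspace perturbations under a local matrix bound on the Hessian and find that many subspace distributions have similar average rates. Theorem 4 shows that lazy subspaces can behave very differently from full-space noise when the hypothesis is on gradients.

**Structured Gradients.** Sparse and low-rank gradients can be recovered from few queries by a decoder [13, 6]. Our method has no decoder. The closest precedent is due to Balasubramanian and Ghadimi [12], who observed that ZO-SGD can adapt through its step size to gradients that are sparse everywhere. We also draw on the principle, developed by Eldan [15], that a function whose gradients form a set of small Gaussian width behaves almost linearly.

## 3 Preliminaries

**Notations.** The parameter $x=(W_1,\dots,W_l)$ consists of matrices $W_i\in\mathbb R^{m_i\times n_i}$, and a vector counts as a one-column matrix. Put
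$$d=\sum_i m_in_i,\qquad N=\sum_i(m_i+n_i).$$
We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Euclidean (Frobenius), spectral and nuclear norms. The letters $C,C_1,C_2,\dots$ denote absolute constants.

The loss $f$ has an $L$-Lipschitz gradient, and $\Delta=f(x_0)-\inf f$ is finite. We seek a point with $\|\nabla f(x)\|\le\epsilon$, and write $g_t=\nabla f(x_t)$ and $\tau=L\Delta/\epsilon^2$. Gradient descent needs $O(\tau)$ steps.

**Zeroth-Order Optimization.** Given a perturbation $z_t$ and an independent minibatch loss $f_t$, two forward passes yield
$$\rho_t=\frac{f_t(x_t+\varepsilon z_t)-f_t(x_t-\varepsilon z_t)}{2\varepsilon}.$$
MeZO draws $z_t\sim\mathcal N(0,I_d)$ and sets
$$x_{t+1}=x_t-\eta\rho_tz_t. \tag{1}$$

**Random Subspace Optimization.** SubZero uses (1) with the layer perturbation
$$\frac{\sqrt{m_in_i}}{r}\,U_iZ_iV_i^{\mathsf T}. \tag{2}$$
Here $Z_i$ is a fresh $r\times r$ standard Gaussian matrix. The matrices $U_i,V_i$ are orthonormal bases of independent uniform $r$-dimensional subspaces, redrawn every $F$ steps. The prefactor is the norm alignment of [1]. As in [1], bias vectors receive standard Gaussian perturbations.

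## 4 Methodology

### 4.1 Measuring Low-Rank Gradients

For $g=(G_1,\dots,G_l)$, define a weighted nuclear norm and its dual:
$$w(g)=\sum_i\sqrt{m_i+n_i}\,\|G_i\|_*,\qquad w^\circ(g)=\max_i\frac{\|G_i\|_{\rm op}}{\sqrt{m_i+n_i}}.$$
Thus $|\langle g,v\rangle|\le w(g)\,w^\circ(v)$.

The *effective rank* of $G_i$ is $k_i=\|G_i\|_*^2/\|G_i\|^2$. It is at most the rank, and it stays small for full-rank matrices whose singular values decay quickly. By Cauchy–Schwarz,
$$w(g)\le\sqrt D\,\|g\|\qquad\text{for } D=\sum_ik_i(m_i+n_i).$$
This $D$ is the parameter count of adapters of ranks $k_i$, and it never exceeds $2d$.

For a number $D\ge N$ we consider a trajectory condition and a global condition:
$$\mathbb E\,w(g_t)\le\sqrt D\,(\mathbb E\|g_t\|+\epsilon)\quad\text{at every step } t \text{ of the run}, \tag{T}$$
$$w(\nabla f(x))\le\sqrt D\,(\|\nabla f(x)\|+\epsilon)\quad\text{for every } x. \tag{G}$$
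Condition (G) implies (T). Condition (T) involves only the singular values of the gradients at the iterates.

### 4.2 Full-Space Updates with Signs

Our main theorem concerns the following comparison-based method (cf. [14]). It has the memory cost of MeZO.

> **Algorithm 1 (Sign-MeZO).** For $t=0,\dots,T-1$:
> 1. Draw $z_t\sim\mathcal N(0,I_d)$ and compute $\rho_t$.
> 2. Set $s_t=-1$ if $\rho_t\ge0$, and $s_t=1$ otherwise.
> 3. Update $x_{t+1}=x_t+\alpha s_tz_t$.

We allow any measurement error with
$$\mathbb E\big[\,|\rho_t-\langle g_t,z_t\rangle|\ \big|\ \mathcal F_t\big]\le\nu,$$
where $\mathcal F_t$ is the history before step $t$. If the minibatch losses are $L$-smooth and their gradients have mean squared error at most $\sigma^2$, one can take $\nu=\sigma+L\varepsilon d/2$.

The usual descent lemma charges $L\alpha^2d/2$ to every step. We analyze windows of $B$ steps instead. The signs in a window carry $B$ bits, so the path is one of $2^B$ Gaussian random walks. Each step of such a walk splits into two moves.

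1. A *dilation* about the start of the window moves along the accumulated noise. This noise has small spectral norm, so a low-rank gradient is nearly orthogonal to it.
2. A *stationary move* follows an Ornstein–Uhlenbeck process. This process is reversible, so the curvature terms cancel between its forward and backward expansions.

The errors left over are controlled by the variance of the gradient within the window. We show that low rank forces this variance to be small.

## 5 Theoretical Analysis

All proofs are in the Appendix.

**Theorem 1.** *Let $f$ be any $L$-smooth function that is bounded below. For every $\alpha>0$ and all integers $T\ge B\ge l+\sqrt{d\ln(ed)}$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|\le\frac{2\Delta}{\alpha T}+3\nu+532\,L\alpha B+\frac{260}{T}\sum_{t=1}^{T-1}\frac{\mathbb E\,w(g_t)}{\sqrt{\min\{t,B\}}}.$$

The classical bound has $L\alpha d$ in place of the last two terms. Theorem 1 says that perturbation noise can obstruct descent only by making the gradients high rank.

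The algorithm depends neither on $B$ nor on the shapes of the layers. The inequality therefore holds for every fixed reshaping of the parameters into matrices, and the method benefits from the best reshaping without being given it.

**Theorem 2.** *The following two statements hold.*

**a)** *Let $B=\lceil C_1(D+\sqrt{d\ln(ed)})\rceil$, $\alpha=\epsilon/(C_1LB)$, $\nu\le\epsilon/20$ and $T\ge C_2B(1+\tau)$. If the run of Algorithm 1 satisfies (T), then*
$$\frac1T\sum_{t<T}\mathbb E\|g_t\|\le\epsilon.$$

**b)** *Let $D=kN$ for an integer $1\le k\le\min_i\min\{m_i,n_i\}$. Suppose $\tau\ge C$ and $D\ge C\tau\ln(2+\tau)$. Consider a randomized algorithm that finds an $\epsilon$-stationary point with probability $2/3$ on every $L$-smooth loss of gap at most $\Delta$ satisfying (G). Such an algorithm needs at least $D\tau/C$ exact function values.*

In the range of b), the minimax query complexity is therefore $\Theta(kN\tau)$ whenever $kN\ge\sqrt{d\ln(ed)}$. Since $N\ge2\sqrt d$, the two bounds never differ by more than a factor $O(\sqrt{\log d})$. For $l\ge\ln(ed)$ layers of equal shape, they match for every $k\ge1$.

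We next turn to the published algorithms. In Theorems 3 and 4 we take the limit $\varepsilon\to0$, so that $\rho_t=\langle\nabla f_t(x_t),z_t\rangle$.

**Theorem 3.** *Assume (G). Suppose the minibatch gradients are unbiased and lie within distance $\sigma$ of the full gradient. For $\delta\in(0,1)$, put*
$$\chi=1+\frac{\sigma^2}{\epsilon^2},\qquad \ell=C_4\ln\frac{eD\chi(1+\tau)}{\delta},\qquad B=\lceil C_3D\chi\ell^4\rceil,\qquad \eta=\frac1{12LB}.$$
*With probability at least $1-\delta$, MeZO reaches $\|g_t\|\le\epsilon$ at some step $t\le40B\tau$. The same holds for SubZero with $F=1$ and any rank $r$.*

Theorem 3 replaces the factor $d$ of [1] by $\tilde O(D)$, and the bound does not depend on the rank of the perturbation. The requirement of fresh subspaces cannot be dropped.

**Theorem 4.** *Let $R\ge10$ and $J=\lceil\log_2(Rn)\rceil$. There is a convex loss of one $n\times n$ matrix and one bias vector in $\mathbb R^4$ with the following properties.*

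**a)** *It has $L=1$ and $\Delta\le2R$, and it satisfies (G) with $D=4n+10$.*

**b)** *Let $F>J$ and $r\le n/(CJ^3)$. For every constant learning rate $\eta>0$, full-batch SubZero satisfies, with probability at least $1/2$,*
$$\|g_t\|>1\qquad\text{for all } t\le\frac{Rn^2}{Cr^2J^2}.$$

On this loss MeZO reaches $\|g_t\|\le1$ in $\tilde O(Rn)$ steps. For bounded $r$, lazy SubZero thus pays the full factor $d$ up to logarithms, while MeZO pays $\sqrt d$. The cause is feedback. A step inside the current subspace creates a low-rank gradient in that same subspace, and the next step amplifies it by the factor $n^2/r^2$.

## 6 Conclusion

Low-rank gradients reduce the dimension factor of ZO optimization from the size of the model to the size of an adapter. Isotropic perturbations obtain this optimal saving, and with sign updates they need low rank only at their own iterates. Fresh random subspaces preserve the saving under (G), while lazily reused ones can lose it.

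**Limitation.** Condition (T) refers to the ZO run itself, whereas the spectra in [1] were recorded along first-order runs. The two can differ, as for $\frac12\|W-W^*\|^2$ with $W^*$ of rank one. Our effective rank is sensitive to long flat spectral tails, which have been reported [20], and learned subspaces may help in that regime. We have not extended Theorem 1 to unnormalized MeZO or to low-rank perturbations. Theorem 4 treats constant learning rates and separates the methods only for $r\ll\sqrt n$, so it does not contradict the experiments of [1]. Our constants are not optimized, and we report no experiments.

## 7 Appendix

### 7.1 Gaussian Lemmas

The first lemma bounds the cost of choosing among finitely many random variables.

**Lemma 1.** *Suppose $\mathbb Ee^{X_s}\le M$ for every $s$ in a finite set $S$. Then every random index $\hat s\in S$ satisfies $\mathbb EX_{\hat s}\le\ln(M|S|)$.*

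*Proof.* By Jensen's inequality, $e^{\mathbb EX_{\hat s}}\le\mathbb Ee^{X_{\hat s}}\le\sum_s\mathbb Ee^{X_s}$. ∎

Let $\mathcal C=\{v:w^\circ(v)\le3\}$.

**Lemma 2.** *Let $z\sim\mathcal N(0,I_d)$, and let $\Phi:\mathbb R^d\to\mathbb R^d$ be $\Lambda$-Lipschitz. Both $X=z$ and $X=\frac{2}{\pi\Lambda}(\Phi(z)-\mathbb E\Phi(z))$ satisfy*
$$\mathbb E\exp\big(\operatorname{dist}(X,\mathcal C)^2/4\big)\le2^l.$$

*Proof.* An $m\times n$ standard Gaussian matrix has expected spectral norm at most $\sqrt m+\sqrt n\le\sqrt{2(m+n)}$. Markov's inequality and independence of the layers give $\mathbb P(z\in\mathcal C)\ge2^{-l}$. The first case now follows from the inequality
$$\mathbb E\exp(\operatorname{dist}(z,A)^2/4)\le1/\mathbb P(z\in A),$$
valid for every Borel set $A$ [16].

For the second case, note that $\psi=\exp(\operatorname{dist}(\cdot,\mathcal C)^2/4)$ is convex. The Maurey–Pisier inequality [17, Theorem 2.2] states that for convex $\psi$ and Lipschitz $\Psi$,
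$$\mathbb E\psi(\Psi(z)-\mathbb E\Psi(z))\le\mathbb E\psi\big(\tfrac\pi2\Psi'(z)z'\big),$$
where $z'$ is an independent copy of $z$. Take $\Psi=2\Phi/(\pi\Lambda)$. Given $z$, the argument on the right is a centered Gaussian with covariance at most $I_d$. Adding an independent Gaussian to complete the covariance and applying Jensen's inequality bounds the right side by $\mathbb E\psi(z')$. ∎

The next lemma is the forward–backward martingale argument of Lyons and Zheng [18], applied to functions that change with time.

**Lemma 3.** *Let $Y(\theta)$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|\theta-\theta'|}I_d$. For times $\theta_1<\dots<\theta_b$ and deterministic $C^1$ functions $h_j$, put*
$$S=\sum_{j=1}^{b-1}\big[h_j(Y(\theta_{j+1}))-h_j(Y(\theta_j))\big],\qquad Q=\sum_{j=1}^{b-1}\int_{\theta_j}^{\theta_{j+1}}\|\nabla h_j(Y(\theta))\|^2\,d\theta.$$
*Then $\mathbb E\exp(\lambda S-\lambda^2Q)\le1$ for every $\lambda>0$.*

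*Proof.* Suppose first that the $h_j$ are smooth. Let $\mathcal L$ be the generator of $Y$, and put $A=\sum_j\int_{\theta_j}^{\theta_{j+1}}\mathcal Lh_j(Y(\theta))\,d\theta$. Itô's formula gives $S=A+M$, where $M$ is the terminal value of a continuous local martingale with quadratic variation $2Q$.

The time-reversed process has the same law. So $-S=A+M'$, where $M'$ has the same property in the reversed filtration. Hence $S=(M-M')/2$.

Both $e^{\lambda M-\lambda^2Q}$ and $e^{-\lambda M'-\lambda^2Q}$ have mean at most one. Their geometric mean is $e^{\lambda S-\lambda^2Q}$, so Cauchy–Schwarz gives the claim. The $C^1$ case follows by mollification and Fatou's lemma. ∎

### 7.2 Proofs of Theorems 1 and 2

Put $\beta=L\alpha B$. The assumption on $B$ implies
$$l\le B,\qquad d(1+\ln B)\le B^2. \tag{3}$$
For the second inequality, use $d\ln(ed)\le B^2$ if $B\le d$, and $1+\ln B\le B$ otherwise.

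**Lemma 4.** *Fix $x_0$ and $1\le b\le B$. Let $z_0,\dots,z_{b-1}$ be independent standard Gaussians, and let $\hat s\in\{\pm1\}^b$ be random, with arbitrary dependence on them. Put*
$$x_j=x_0+\alpha\sum_{i<j}\hat s_iz_i,\qquad \bar g_j=\mathbb Eg_j,\qquad u_j=\beta+\frac{\mathbb E\,w(g_j)}{\sqrt B}.$$
*Then*
$$v_j:=\mathbb E\|g_j-\bar g_j\|^2\le20\beta u_j, \tag{4}$$
$$\mathbb E\Big[f(x_b)-f(x_0)-\sum_{j<b}\langle\bar g_j,x_{j+1}-x_j\rangle\Big]\le3\alpha\beta B+60\alpha\sum_{j=1}^{b-1}\sqrt{B/j}\;u_j. \tag{5}$$

*Proof.* For a fixed sign vector $s$ and $j\ge1$, the vector $Y_j^s=j^{-1/2}\sum_{i<j}s_iz_i$ is standard Gaussian. Write $Y_j=Y_j^{\hat s}$, so that $x_j=x_0+\alpha\sqrt j\,Y_j$. We use two consequences of Lemma 1 for families $(X^s)$ indexed by sign vectors.

First, suppose each $X^s$ is a centered Gaussian with covariance at most $I_d$. Then $\mathbb Ee^{\|X^s\|^2/4}\le2^{d/2}$, and so
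$$\mathbb E\|X^{\hat s}\|^2\le2d+3B. \tag{6}$$

Second, suppose each $X^s$ satisfies the conclusion of Lemma 2. Then $\mathbb E\operatorname{dist}(X^{\hat s},\mathcal C)^2\le8B$. Split $X^{\hat s}$ into its projection onto $\mathcal C$ and a remainder. Since $w(\bar g_j)\le\mathbb E\,w(g_j)$, we obtain
$$\mathbb E\langle g_j-\bar g_j,X^{\hat s}\rangle\le6\,\mathbb E\,w(g_j)+\sqrt{8Bv_j}. \tag{7}$$

*Step 1: the variance of the gradient.* We have $v_0=0$. For $j\ge1$, let $\Phi(y)=\nabla f(x_0+\alpha\sqrt j\,y)$, which is $L\alpha\sqrt B$-Lipschitz. The vector $c_j=\mathbb E\Phi(Y_j^s)$ does not depend on the fixed $s$. Since $g_j-\bar g_j$ is centered,
$$v_j=\mathbb E\langle g_j-\bar g_j,\Phi(Y_j)-c_j\rangle.$$
Lemma 2 and (7) give
$$v_j\le\frac\pi2\beta\Big(\frac{6\,\mathbb E\,w(g_j)}{\sqrt B}+\sqrt{8v_j}\Big)\le3\pi\beta\,\frac{\mathbb E\,w(g_j)}{\sqrt B}+\frac{v_j}2+\pi^2\beta^2.$$
This proves (4). As $\beta\le u_j$, a second use of (7), now with $X^s=Y^s_j$, gives
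$$\sqrt{v_j}\le5u_j,\qquad \mathbb E\langle g_j-\bar g_j,Y_j\rangle\le19\sqrt B\,u_j. \tag{8}$$

*Step 2: splitting the increments.* Let $\phi_j(y)=f(x_0+y)-\langle\bar g_j,y\rangle$. This is a deterministic $L$-smooth function. The quantity inside the expectation in (5) is
$$\sum_{j<b}\big[\phi_j(x_{j+1}-x_0)-\phi_j(x_j-x_0)\big].$$
The term $j=0$ has mean at most $L\alpha^2d/2$, because $\nabla\phi_0(0)=0$. For $j\ge1$, the $j$-th term equals
$$\underbrace{\phi_j(\alpha\sqrt{j+1}\,Y_j)-\phi_j(\alpha\sqrt j\,Y_j)}_{\text{dilation}}+\underbrace{\phi_j(\alpha\sqrt{j+1}\,Y_{j+1})-\phi_j(\alpha\sqrt{j+1}\,Y_j)}_{\text{stationary move}}.$$

*Step 3: the dilations.* Let $\delta_j=\sqrt{j+1}-\sqrt j\le1/(2\sqrt j)$. By smoothness, the $j$-th dilation is at most
$$\alpha\delta_j\langle g_j-\bar g_j,Y_j\rangle+\tfrac L2\alpha^2\delta_j^2\|Y_j\|^2.$$
By (6) and (8), its mean is at most $10\alpha\sqrt{B/j}\,u_j+L\alpha^2(2d+3B)/(8j)$. By (3), the dilations and the term $j=0$ together have mean at most
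$$10\alpha\sum_{j=1}^{b-1}\sqrt{B/j}\;u_j+2\alpha\beta B. \tag{9}$$

*Step 4: the stationary moves.* For fixed $s$ and $i\le j$, the covariance of $Y_i^s$ and $Y_j^s$ is $\sqrt{i/j}\,I_d$. Thus $(Y_j^s)_j$ has the law of the process in Lemma 3 at the times $\theta_j=\frac12\ln j$. Enlarge the probability space and extend each of these $2^b$ sequences to such a process $Y^s(\theta)$.

Apply Lemma 3 with $h_j(y)=\phi_j(\alpha\sqrt{j+1}\,y)$, and call the resulting variables $S^s$ and $Q^s$. The stationary moves sum to $S^{\hat s}$. By Lemma 1,
$$\mathbb ES^{\hat s}\le\lambda\,\mathbb EQ^{\hat s}+B/\lambda.$$

To bound $Q^{\hat s}$, fix $\theta\in[\theta_j,\theta_{j+1}]$ and put $X^s=\sqrt{j+1}\,Y^s(\theta)-\sqrt j\,Y_j^s$. This is a centered Gaussian with covariance
$$\big(2j+1-2\sqrt{j(j+1)}\,e^{-(\theta-\theta_j)}\big)I_d\preceq I_d.$$
By (6) and (3), $\mathbb E\|X^{\hat s}\|^2\le5B^2$. Moreover,
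$$\nabla h_j(Y^{\hat s}(\theta))=\alpha\sqrt{j+1}\,\big(\nabla f(x_j+\alpha X^{\hat s})-\bar g_j\big).$$
Its mean square is therefore at most $\alpha^2(j+1)(2v_j+10\beta^2)\le50\alpha^2(j+1)\beta u_j$. Since $(j+1)(\theta_{j+1}-\theta_j)\le1$, we get
$$\mathbb EQ^{\hat s}\le50\alpha^2\beta\sum_{j=1}^{b-1}u_j.$$
The choice $\lambda=1/(\alpha\beta)$ yields $\mathbb ES^{\hat s}\le50\alpha\sum_{j=1}^{b-1}u_j+\alpha\beta B$. Adding (9) proves (5). ∎

**Proof of Theorem 1.** Let $p_t=\mathbb E[s_tz_t\mid\mathcal F_t]$. For every unit vector $e$ we have $\langle e,p_t\rangle\le\mathbb E|\langle e,z_t\rangle|\le1$, so $\|p_t\|\le1$. The sign rule gives
$$s_t\langle g_t,z_t\rangle\le-|\langle g_t,z_t\rangle|+2|\rho_t-\langle g_t,z_t\rangle|.$$
Since $\sqrt{2/\pi}\ge3/4$, it follows that $\langle g_t,p_t\rangle\le-\frac34\|g_t\|+2\nu$. In a window starting at time $0$, this gives
$$\mathbb E\langle\bar g_j,x_{j+1}-x_j\rangle=\alpha\,\mathbb E\langle\bar g_j,p_j\rangle\le\alpha\Big(-\tfrac34\mathbb E\|g_j\|+2\nu+\sqrt{v_j}\Big).$$

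Combine this with (5) and (8), using $v_0=0$ and $\sum_{j=1}^{B}j^{-1/2}\le2\sqrt B$. The same argument applies conditionally on $\mathcal F_a$ to a window starting at any time $a$. After taking expectations we obtain, for $1\le b\le B$,
$$\frac{\mathbb Ef(x_{a+b})-\mathbb Ef(x_a)}{\alpha}\le-\frac34\sum_{j<b}\mathbb E\|g_{a+j}\|+2\nu b+133\beta B+65\sum_{j=1}^{b-1}\frac{\mathbb E\,w(g_{a+j})}{\sqrt j}. \tag{10}$$

For an offset $o\in\{1,\dots,B\}$, cut $[0,T)$ at $o,o+B,o+2B,\dots$. This makes at most $3T/B$ windows. Sum (10) over them and average over $o$.

Consider a time $t\ge1$. If $o>t$, its position in its window is $j=t$. The offsets $o\le t$ give distinct positions in $\{0,\dots,B-1\}$, and position $0$ carries no weight. The average weight of $\mathbb E\,w(g_t)$ is thus at most
$$\frac2{\sqrt B}+\frac{\mathbf 1\{t<B\}}{\sqrt t}\le\frac3{\sqrt{\min\{t,B\}}}.$$
Therefore
$$\frac34\sum_{t<T}\mathbb E\|g_t\|\le\frac\Delta\alpha+2\nu T+399\beta T+195\sum_{t=1}^{T-1}\frac{\mathbb E\,w(g_t)}{\sqrt{\min\{t,B\}}}.$$
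Dividing by $3T/4$ proves the theorem. ∎

**Proof of Theorem 2.** **a)** We first control the initial window. Put
$$H=\max_{t\le B}\mathbb Ef(x_t)-\inf f,\qquad E=\alpha\sum_{t=1}^{B-1}\frac{\mathbb E\,w(g_t)}{\sqrt t}.$$
Both are finite. Smoothness gives $\mathbb E\|g_t\|\le\sqrt{2LH}$ for $t\le B$. By (T), $D\le B$ and $\alpha B\le\epsilon/L$,
$$E\le\frac{2\epsilon}{L}\big(\sqrt{2LH}+\epsilon\big)\le\frac H{130}+\frac{C\epsilon^2}L.$$
Inequality (10) with $a=0$ gives $H\le\Delta+C\epsilon^2/L+65E$. Hence $H$ and $E$ are at most $C(\Delta+\epsilon^2/L)$.

Let $A=\frac1T\sum_{t<T}\mathbb E\|g_t\|$. Apply Theorem 1, using the bound on $E$ for $t<B$ and (T) for $t\ge B$:
$$A\le\frac{C\,C_1B(1+\tau)}{T}\,\epsilon+\frac{3\epsilon}{20}+\frac{532\,\epsilon}{C_1}+\frac{260}{\sqrt{C_1}}(A+\epsilon).$$
Choosing $C_1$ large, and then $C_2$ large, gives $A\le\epsilon$.

**b)** We use [11, Theorem 2.3] in the form quoted in [10, Appendix H.2]. It states that if $\tau\ge C$ and $q\ge C\tau\ln(2+\tau)$, then every randomized algorithm needs $q\tau/C$ exact values to find an $\epsilon$-stationary point with probability $2/3$ on all $L$-smooth functions on $\mathbb R^q$ of gap at most $\Delta$.

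In layer $i$, select $k$ rows if $n_i\ge m_i$, and $k$ columns otherwise. This selects $q\ge kN/2$ coordinates in total. Any function of these coordinates has layer gradients of rank at most $k$, so it satisfies (G) with $D=kN$. The embedding preserves smoothness, the gap, function values and gradient norms. The cited bound therefore applies. ∎

### 7.3 Proof of Theorem 3

The next lemma allows displacements whose Frobenius norm is far too large for smoothness alone to control. Its proof uses the classical Landau argument, which bounds a first derivative by the function and its second derivative.

**Lemma 5.** *Assume (G). Let $\gamma\ge\max\{\|\nabla f(x)\|,\epsilon\}$ and $0<\kappa<1/16$. If $w^\circ(v)\le\kappa\gamma/(L\sqrt D)$, then*
$$\|\nabla f(x+v)-\nabla f(x)\|\le4\sqrt\kappa\,\gamma,\qquad |f(x+v)-f(x)|\le4\kappa\gamma^2/L.$$

*Proof.* Let $\theta$ be the largest number in $[0,1]$ such that $\|\nabla f(x+\theta'v)\|\le2\gamma$ for all $\theta'\in[0,\theta]$. Put
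$$h(e)=f(x+e+\theta v)-f(x+e).$$
For $\|e\|\le\gamma/L$, the gradient has norm at most $3\gamma$ on the segment from $x+e$ to $x+e+\theta v$. By (G),
$$|h(e)|\le4\sqrt D\,\gamma\,w^\circ(v)\le4\kappa\gamma^2/L.$$

The function $h$ is $2L$-smooth. For a unit vector $u$ and $a=2\sqrt\kappa\,\gamma/L$, this gives
$$2a\langle\nabla h(0),u\rangle\le h(au)-h(-au)+2La^2\le16\kappa\gamma^2/L.$$
Hence $\|\nabla f(x+\theta v)-\nabla f(x)\|=\|\nabla h(0)\|\le4\sqrt\kappa\,\gamma<\gamma$. By continuity $\theta=1$, and both claims follow. ∎

**Lemma 6.** *A freshly drawn MeZO or SubZero perturbation $z$ satisfies $\mathbb Ezz^{\mathsf T}=I_d$. Moreover, $\|\langle a,z\rangle\|_{L^p}\le p^{3/2}\|a\|$ for all $a$ and all $p\ge2$.*

*Proof.* A standard Gaussian has $L^p$ norm at most $\sqrt p$, which settles MeZO.

The law of (2) depends only on the two subspaces, so we may take $U_i,V_i$ to be Haar distributed. Write $a=(A_1,\dots,A_l)$. Given all $U_i,V_i$, the variable $\langle a,z\rangle$ is a centered Gaussian with variance
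$$\sum_i\frac{m_in_i}{r^2}\|U_i^{\mathsf T}A_iV_i\|^2,$$
where a bias layer contributes $\|A_i\|^2$ instead. This variance has mean $\|a\|^2$, which proves isotropy.

A uniform unit vector $u\in\mathbb R^m$ satisfies $\|\sqrt m\langle u,c\rangle\|_{L^p}\le\sqrt p\,\|c\|$. Using this twice, together with Minkowski's inequality, gives $\|\sqrt{mn}\,u^{\mathsf T}Av\|_{L^p}\le p\|A\|$ for independent uniform unit vectors $u,v$. By Minkowski's inequality again, the conditional variance has $L^{p/2}$ norm at most $p^2\|a\|^2$. The moment bound follows. ∎

**Proof of Theorem 3.** Split the run into $\lfloor40\tau\rfloor+1$ blocks of $B$ steps, and let $T$ be the total number of steps. Condition on the start of a block, index its steps from $0$, and suppose $\gamma:=\|g_0\|>\epsilon$. Write $\hat g_j$ for the minibatch gradient. Whenever $\|g_j\|\le2\gamma$, we have $\|\hat g_j\|\le\Gamma:=3\sqrt\chi\,\gamma$.

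*Truncation.* Put $\Lambda=e\ell^{3/2}$. Let $E_j$ be the event that $|\rho_j|\le\Lambda\|\hat g_j\|$ and that every layer $i$ of $z_j$ has Frobenius norm at most $\Lambda\sqrt{m_in_i}$. By Lemma 6, Minkowski's inequality and Markov's inequality with $p=\ell$,
$$\mathbb P(E_j^c\mid\mathcal F_j)\le(l+1)e^{-\ell}\le Ne^{-\ell}.$$
Define
$$\xi_j=\rho_jz_j\,\mathbf 1_{E_j}\mathbf 1\{\|g_j\|\le2\gamma\},\qquad \bar\xi_j=\mathbb E[\xi_j\mid\mathcal F_j],\qquad M_j=\sum_{i<j}(\xi_i-\bar\xi_i).$$
Isotropy gives $\mathbb E[\rho_jz_j\mid\mathcal F_j]=g_j$. If $\|g_j\|\le2\gamma$, then Hölder's inequality and Lemma 6 with $p=4$ give, for large $C_4$,
$$\|\bar\xi_j-g_j\|\le64\,\Gamma\sqrt{Ne^{-\ell}}\le\gamma/4. \tag{11}$$

*The accumulated noise.* We use the rectangular matrix Freedman inequality [19, Corollary 1.3]. Suppose an $m\times n$ martingale starts at zero, its increments have spectral norm at most $K$, and its two predictable quadratic variations have spectral norm at most $v$. Then its spectral norm ever exceeds $\sqrt{2v\ell}+K\ell$ with probability at most $(m+n)e^{-\ell}$.

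For layer $i$ of $M_j$ we can take $K=2\Gamma\Lambda^2\sqrt{m_in_i}$. Let $\tilde Z$ be that layer of $z_j$, and let $u$ be a unit vector. When $\|g_j\|\le2\gamma$, Cauchy–Schwarz and Lemma 6 give
$$\mathbb E\big[\rho_j^2\|\tilde Z^{\mathsf T}u\|^2\mid\mathcal F_j\big]=\sum_{c=1}^{n_i}\mathbb E\big[\rho_j^2(u^{\mathsf T}\tilde Ze_c)^2\mid\mathcal F_j\big]\le C\Gamma^2n_i.$$
The transposed estimate has $m_i$ in place of $n_i$, so we can take $v=CB\Gamma^2(m_i+n_i)$. With probability at least $1-Ne^{-\ell}$,
$$\max_{j\le B}w^\circ(\eta M_j)\le C\eta\Gamma\big(\sqrt{B\ell}+\ell^4\sqrt N\big)\le10^{-4}\,\frac{2\gamma}{L\sqrt D}. \tag{12}$$
The last inequality holds for large $C_3$, because $D\ge N$.

*Descent.* Assume (12) and all the events $E_j$. We prove by induction that $\|g_j-g_0\|\le\gamma/4$. If this holds before step $j$, then
$$x_j=x_0+e_j-\eta M_j,\qquad e_j=-\eta\sum_{i<j}\bar\xi_i.$$
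By (11), $\|\bar\xi_i-g_0\|\le\gamma/2$ for $i<j$, and so $\|e_j\|\le\gamma/(8L)$. Apply Lemma 5 at $x_0+e_j$, with $2\gamma$ in place of $\gamma$ and $\kappa=10^{-4}$. It gives
$$\|g_j-g_0\|\le\gamma/8+0.08\gamma\le\gamma/4,$$
which completes the induction. The same lemma and smoothness give
$$f(x_B)-f(x_0)\le\langle g_0,e_B\rangle+\frac L2\|e_B\|^2+\frac{16\kappa\gamma^2}L\le\Big(-\frac1{24}+\frac1{128}+0.0016\Big)\frac{\gamma^2}L\le-\frac{\epsilon^2}{40L}.$$

The failure probability over all blocks is at most $2NTe^{-\ell}\le\delta$ for large $C_4$. Outside this event, if every block began with gradient norm above $\epsilon$, the loss would fall by more than $\Delta$. This is impossible. ∎

### 7.4 Proof of Theorem 4

**a)** Write the parameters as $(W,a,y)$, with $W\in\mathbb R^{n\times n}$ and bias $(a,y)\in\mathbb R\times\mathbb R^3$. Consider the following cone and its polar:
$$\mathcal K=\{(W,a):\|W\|_{\rm op}\le-a\},\qquad \mathcal K^\circ=\{(G,p):\|G\|_*\le p\}.$$
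Let $h(y)=\|y\|^2/2$ for $\|y\|\le2$, and $h(y)=2\|y\|-2$ otherwise. Define
$$f(W,a,y)=\tfrac12\operatorname{dist}((W,a),\mathcal K)^2+h(y),$$
and start from $W_0=0$, $a_0=0$, $\|y_0\|=R$. This loss is convex and $1$-smooth, and $\Delta\le2R$.

By Moreau's decomposition, $\nabla f=(G,p,\nabla h(y))$, where $(G,p)$ is the projection of $(W,a)$ onto $\mathcal K^\circ$. Since $\|G\|_*\le p\le\|\nabla f\|$, we have
$$w(\nabla f)\le(\sqrt{2n}+\sqrt5)\|\nabla f\|\le\sqrt{4n+10}\,\|\nabla f\|.$$

**b)** We need two facts about the projection.

First, $p=\max\{a,\|G\|_*\}$ and $(W-G,a-p)\in\mathcal K$. Hence $\|W\|_{\rm op}\le2\|G\|_*+|a|$.

Second, suppose $W=UAV^{\mathsf T}$. Replacing $G$ by $UU^{\mathsf T}GVV^{\mathsf T}$ increases neither its nuclear norm nor its distance to $W$. By uniqueness of the projection, $G$ has the same form as $W$. For such $W$,
$$|a|\le\tfrac12\|W\|_{\rm op}\quad\Longrightarrow\quad \sqrt r\,\|G\|\ge\|G\|_*\ge\tfrac14\|W\|_{\rm op}. \tag{13}$$

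Put
$$\mu=\frac nr,\qquad \kappa=\frac1{100J},\qquad \eta_0=\frac{20}{\kappa^2\mu^2},\qquad T=\frac R{600\eta_0}.$$
Then $T$ has the order claimed in the theorem. For large $C$, the condition on $r$ gives $\mu\kappa^2\ge120J$.

Write the perturbation as $(\mu UZ_tV^{\mathsf T},\xi_t,\zeta_t)$ with $\zeta_t\sim\mathcal N(0,I_3)$. Then $\rho_t=\rho_t'+\langle\nabla h(y_t),\zeta_t\rangle$, where $\zeta_t$ is independent of $\rho_t'$ and of the past. Note that $\|g_t\|\le1$ requires $\|y_t\|\le1$.

*Step 1: small learning rates.* Let $M_t=y_0-\eta\sum_{i<t}\rho_i'\zeta_i$. Since $\|\nabla h\|\le2$, for every $T'>0$,
$$\mathbb E\max_{t\le T'}\|y_t-M_t\|\le6\eta T'. \tag{14}$$
In $\mathbb R^3$, the average of $1/\|\cdot\|$ over a sphere of center $M$ and radius $u$ is $1/\max\{\|M\|,u\}$. The increments of $M_t$ are conditionally rotation invariant. So $1/\|M_t\|$ is a nonnegative supermartingale, and the maximal inequality gives
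$$\mathbb P(\exists t:\|M_t\|\le R/5)\le1/5.$$
Apply Markov's inequality to (14) with $T'=R/(600\eta)$, and use $1+R/10\le R/5$. We obtain
$$\mathbb P\big(\|g_t\|>1\text{ for all }t\le R/(600\eta)\big)\ge0.7. \tag{15}$$
This holds for every $\eta$, and it proves the theorem when $\eta\le\eta_0$. From now on let $\eta>\eta_0$.

*Step 2: growth in the first subspace.* Steps $0,\dots,J$ use the same $U,V$. Thus $W_t$ and $G_t$ lie in that subspace for $t\le J$. Given $U,V$ and the past, $\rho_t$ is a centered Gaussian with standard deviation $\varsigma_t\ge\mu\|G_t\|$, and $\varsigma_0=2$. Consider the inequalities
$$|\rho_t|\ge\kappa\varsigma_t,\qquad \|Z_t\|_{\rm op}\ge\kappa\sqrt r,\qquad |\xi_t|\le1/\kappa.$$
They fail with probabilities at most $\kappa$, $2\kappa$ and $\kappa$. The middle estimate follows from $\mathbb P(\chi_r^2\le\kappa^2r)\le(e\kappa^2)^{r/2}$, applied to one column of $Z_t$. So all three hold for every $t<J$ with probability at least $0.96$. We work on this event.

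Let $b_t=\|W_{t+1}-W_t\|_{\rm op}$. For $t<J$,
$$b_t\ge\eta|\rho_t|\mu\kappa\sqrt r,\qquad |a_{t+1}-a_t|\le\eta|\rho_t|/\kappa\le b_t/4.$$
In particular, $\|W_1\|_{\rm op}\ge2\eta\mu\kappa^2\sqrt r$ and $|a_1|\le\|W_1\|_{\rm op}/2$.

Suppose $|a_t|\le\|W_t\|_{\rm op}/2$ for some $1\le t<J$. By (13),
$$b_t\ge\tfrac14\eta\kappa^2\mu^2\|W_t\|_{\rm op}\ge5\|W_t\|_{\rm op}.$$
It follows that $\|W_{t+1}\|_{\rm op}\ge0.8\,b_t\ge4\|W_t\|_{\rm op}$ and $|a_{t+1}|\le0.35\,b_t\le\|W_{t+1}\|_{\rm op}/2$. By induction and (13),
$$\|G_t\|\ge4^{t-1}\eta\mu\kappa^2/2\qquad(1\le t\le J). \tag{16}$$

If $R/(600\eta)\ge J$, the times $t\le J$ are covered by (15). Otherwise $\eta>1/(60J)$, and (16) gives $\|g_t\|>1$ for $1\le t\le J$. Also $\|g_0\|=2$.

*Step 3: no return.* By (16), the conditional standard deviation of $\rho_J'$ is at least $\mu\|G_J\|\ge4^J$. Thus $|\rho_J'|\ge4^J/100$, except with probability $0.01$.

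Condition on the past and on $\rho_J'$. The spherical average formula and $\mathbb E\|\zeta_J\|^{-1}\le1$ give $\mathbb E\|M_{J+1}\|^{-1}\le1/(\eta|\rho_J'|)$. By the maximal inequality, the probability that $\|M_t\|\le1+600\eta T$ for some $t>J$ is at most
$$\frac{100(1+600\eta T)}{\eta\,4^J}\le\frac{100(1+R)}{\eta_0\,4^J}\le0.01.$$
Here we used $4^J\ge R^2n^2$ and $1/\eta_0\le10^{-5}n^2$.

By (14), $\|y_t-M_t\|\le600\eta T$ for all $t\le T$, except with probability $0.01$. Outside these exceptional events, $\|y_t\|>1$ for all $J<t\le T$.

The total failure probability is at most $0.3+0.04+0.03<1/2$. ∎
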